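# The Exact Limits of Matrix Concentration in Byzantine-Resilient Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filters protect federated learning against Byzantine clients, provided that most of the honest updates have a small empirical covariance. Data and Diggavi obtain such a subset from second moments alone. Among $m$ independent vectors in $\mathbb R^d$ with variance at most 1 in every direction, some $(1-\epsilon')m$ have an empirical covariance of norm $O((1+\gamma)/\epsilon')$, where $\gamma=d/m$, except with probability $\exp(-\epsilon'^2m/16)$. Later work improved these orders of magnitude.

We determine the best possible form of the statement. The optimal bound is $(1+\gamma/\epsilon')/(1-\epsilon')$ if $\gamma\ge\epsilon'^2/(1-\epsilon')$, and $(1+\sqrt{\gamma/(1-\epsilon')})^2$ otherwise. The second expression is the value for Gaussian vectors. So once a fraction of about $\sqrt{d/m}$ may be discarded, no distribution with finite variance is worse than the Gaussian. We also find the exact exponent of the worst-case failure probability, at every level and for every covariance matrix. The upper bounds hold for all $m$ and $d$, allow heterogeneous clients, and are achieved by a deterministic one-pass rule. Explicit i.i.d. examples match them as $m$ and $d$ grow in proportion. As an application, we find the optimal order of concentration for gradients accumulated over local iterations.

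## 1 Introduction

In *federated learning* (FL), a server trains a model from updates that clients compute on their own data. When some clients are Byzantine, averaging is unsafe, and a standard replacement in high dimensions is the spectral filter of [SCV18]. Its guarantee is conditional. If a large subset of the updates has empirical covariance at most $\sigma_0^2I$, then the output is close to the mean of that subset, with an error proportional to $\sigma_0$.

Verifying this condition is difficult for three reasons: (i) the gradient noise may have only two moments; (ii) its distribution varies across clients; and (iii) the dimension may be as large as the number of clients, or larger. Because of (i), some honest updates have to be discarded too.

Data and Diggavi [DD20a] analyze Byzantine-resilient SGD with local iterations using the following statement (Lemma 1 there, from [DD20b]). Let $y_1,\dots,y_m\in\mathbb R^d$ be independent, with means $\mu_i$ and covariances at most $I$. Except with probability $\exp(-\epsilon'^2m/16)$, some set $\mathcal S$ of $(1-\epsilon')m$ indices satisfies
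$$
\lambda_{\max}\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}(y_i-\mu_i)(y_i-\mu_i)^T\Big)\le\frac4{\epsilon'}\Big(1+\frac d{(1-\epsilon')m}\Big).\tag{1}
$$
Both the dimension dependence and the failure probability in their convergence theorem come from (1). We ask for the smallest number that can stand on its right-hand side, and for the smallest failure probability that can accompany it.

### 1.1 Related Work

For i.i.d. vectors, (1) goes back to Charikar, Steinhardt, and Valiant [CSV17]. For i.i.d. vectors with covariance $\Sigma$, Diakonikolas, Kane, and Pensia [DKP20] obtained the bound $O(\|\Sigma\|+\operatorname{tr}\Sigma/(\epsilon'm))$ up to a logarithm of the effective rank, with failure probability $e^{-\Omega(\epsilon'm)}$. Cherapanamjeri and Lee [CL24] removed that logarithm from the analysis of stability-based estimators.

These two papers are the closest to ours, and we regard the *order* of the i.i.d. bound as known. Their estimates hold up to absolute constants, so they do not locate the threshold, its transition to Gaussian behavior, or the failure exponent. To our knowledge, none of the three was known before.

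Exact limits for the largest eigenvalue without deletions require stronger hypotheses, such as independent entries with four moments [YBK88] or tail bounds on projections [CT18]. For matrices with i.i.d. entries of finite variance, [RV18, JSS20] control the norm, up to a constant factor in [JSS20], by zeroing a small submatrix. We make no assumption on the dependence between coordinates.

Our upper bound uses a potential of the kind introduced by Batson, Spielman, and Srivastava [BSS12]. It was applied to random vectors in [SV13] and combined with the rejection of samples in [CSV17]. Controlling such a potential in expectation appears in [LS15], and an online version with a matrix-valued barrier appears in [CMP16]. We weight the potential by the covariance of the samples *still to come*, and we charge deletions against the same potential. This is what avoids a loss in the constant. Our lower bound uses the very strong concentration of spectral statistics observed by Guionnet and Zeitouni [GZ00].

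In FL, Allouah et al. [AFG+24] showed, by an analysis in expectation, that local iterations can reduce the noise term in the Byzantine error. Our application gives a high-probability operator-norm bound with the same scaling in the number of local iterations.

### 1.2 Our Contributions

We give a formula for the optimal level $\lambda^*$ in (1), for every covariance matrix (Theorem 1). At level $(1+\delta)^2\lambda^*$, a good subset exists except with probability $\exp(-\delta^2\epsilon'm/2)$. Below $\lambda^*$, an i.i.d. example has no good subset, with probability tending to one.

We then bound the failure probability at an arbitrary level by $e^{-mE(\lambda)}$, for an explicit function $E$, and prove that $E$ cannot be increased (Theorem 2).

Both upper bounds follow from one inequality for independent positive semidefinite random matrices (Theorem 3). In its simplest form, it says that if the matrices have total mean $\Sigma$, then for any $U\succ0$, deleting at most $\operatorname{tr}(\Sigma U^{-1})$ of them on average brings their sum below $\Sigma+U$.

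Finally, we return to gradients accumulated over $H$ local iterations by $K$ clients, with batch size $b$, variance $\sigma^2$, and gradient dissimilarity $\kappa$. Under the assumptions of [DD20a, Theorem 3], we replace its covariance bound
$$
\frac{25H^2\sigma^2}{b\epsilon'}\Big(1+\frac{4d}{3K}\Big)+28H^2\kappa^2
\qquad\text{by}\qquad
\frac{33H\sigma^2}{b}+7H^2\kappa^2,
$$
and show that the new bound is optimal up to an absolute constant (Theorem 4).

### 1.3 Paper Organization

Section 2 states the problem and the two main theorems. Section 3 presents the deletion rule. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats local iterations. Three short claims are proved in the appendices.

### 1.4 Notation

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We use $\preceq$ and $\prec$ for the positive semidefinite (PSD) order. For $a\ge0$ and $p\in[0,1]$, let
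$$
\mathrm{kl}_+(a,p):=\sup_{\theta>0}\big\{\theta a-\log(1-p+pe^\theta)\big\}.
$$
This equals $0$ if $a\le p$, equals $a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$ if $p<a\le1$, and equals $\infty$ if $a>1$. It is continuous on $[0,1]\times(0,1]$.

## 2 Problem Setup and Our Results

Throughout, $0<\epsilon'\le\frac12$, and $\Sigma\ne0$ is a $d\times d$ PSD matrix with eigenvalues $s_1,\dots,s_d$.

### 2.1 Assumptions

**Assumption 1 (Bounded average covariance).** The vectors $y_1,\dots,y_m\in\mathbb R^d$ are independent, have means $\mu_1,\dots,\mu_m$, and satisfy $\frac1m\sum_i\operatorname{Cov}(y_i)\preceq\Sigma$.

For $\Sigma=I$, this is weaker than the hypothesis of (1), which bounds each covariance separately. Our examples are i.i.d., so the answers are the same under both hypotheses.

Call $\mathcal S\subseteq[m]$ *$\lambda$-good* if $|\mathcal S|\ge(1-\epsilon')m$ and
$$
\lambda_{\max}\Big(\frac1m\sum_{i\in\mathcal S}(y_i-\mu_i)(y_i-\mu_i)^T\Big)\le\lambda .\tag{2}
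$$
Let $P(\Sigma,m,\lambda)$ be the supremum, over all distributions satisfying Assumption 1, of the probability that no $\lambda$-good set exists.

We divide by $m$ in (2) so that shrinking $\mathcal S$ preserves the inequality. For sets of exactly $(1-\epsilon')m$ indices, level $\lambda$ in (2) corresponds to $\lambda/(1-\epsilon')$ in (1).

### 2.2 The Worst-Case Distributions

To let the dimension and the sample size grow in proportion, we use $mn$ vectors in $\mathbb R^{dn}$ with covariance $\Sigma^{(n)}:=I_n\otimes\Sigma$, and send $n\to\infty$. For $p\in(0,1]$, let $\mathcal G_{p,n}$ be the distribution of
$$
y=\frac{\chi z}{\sqrt p},\qquad \chi\sim\mathrm{Bernoulli}(p),\quad z\sim\mathcal N(0,\Sigma^{(n)}),
$$
where $\chi$ and $z$ are independent. It has mean zero and covariance $\Sigma^{(n)}$.

Given $mn$ independent samples from $\mathcal G_{p,n}$, let $\mathcal B_n(\lambda)$ be the event that
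$$
\lambda_{\max}\Big(\frac1{mn}\sum_{i\in\mathcal S}(y_i-c)(y_i-c)^T\Big)>\lambda
$$
for every $\mathcal S\subseteq[mn]$ with $|\mathcal S|\ge(1-\epsilon')mn$ and every $c\in\mathbb R^{dn}$. On this event there is no $\lambda$-good set, even if each subset is centered at its own sample mean.

### 2.3 Main Results

For $0<u<1/\|\Sigma\|$ and $x\ge0$, define
$$
D(u):=\frac1m\sum_{j=1}^d\frac{s_ju}{1-s_ju},
\qquad
Q(x):=\sup_{0<u<1/\|\Sigma\|}\{xu-D(u)\}.
$$
The function $D$ is strictly convex and increases from $0$ to $\infty$. The function $Q$ is convex, continuous, and nondecreasing, with $0\le Q(x)\le x/\|\Sigma\|$. Neither changes when $(\Sigma,m)$ is replaced by $(\Sigma^{(n)},mn)$.

**Theorem 1 (Exact Threshold).** *Let*
$$
\lambda^*:=\min_{u:\,D(u)\le\epsilon'}\frac{1-\epsilon'+D(u)}u .\tag{3}
$$

1. ***Upper bound:*** *For every $\delta\in(0,1]$,*
$$P\big(\Sigma,m,(1+\delta)^2\lambda^*\big)\le\exp(-\delta^2\epsilon'm/2).$$
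2. ***Lower bound:*** *There is $p^*\in(\epsilon',1]$ such that, for samples from $\mathcal G_{p^*,n}$ and every $0<\lambda<\lambda^*$, we have $\Pr[\mathcal B_n(\lambda)]\to1$ as $n\to\infty$.*

*For every $\Sigma$, we have $\lambda^*\le\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\epsilon'm}$. For $\Sigma=I$ and $\gamma=d/m$, we can take $p^*=\min\{1,\epsilon'+\epsilon'^2/\gamma\}$, and*
$$
\lambda^*=\begin{cases}
1+\gamma/\epsilon' & \text{if }\gamma\ge\epsilon'^2/(1-\epsilon'),\\[2pt]
\big(\sqrt{1-\epsilon'}+\sqrt\gamma\big)^2 & \text{if }\gamma\le\epsilon'^2/(1-\epsilon').
\end{cases}\tag{4}
$$

**Theorem 2 (Exact Failure Exponent).** *For $\lambda>0$, let*
$$
E(\lambda):=\inf_{0<p\le1}\mathrm{kl}_+\big(\epsilon'+Q(\lambda p),\,p\big).
$$

1. ***Upper bound:*** $P(\Sigma,m,\lambda)\le\exp(-mE(\lambda))$.
2. ***Lower bound:*** $P(\Sigma^{(n)},mn,\lambda)\ge\exp(-mnE(\lambda)-o(n))$ *as $n\to\infty$, even if the supremum defining $P$ is restricted to i.i.d. samples from the distributions $\mathcal G_{p,n}$.*

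For $\Sigma=I$, direct maximization gives $Q(x)=(\sqrt x-\sqrt\gamma)_+^2$. The exponent is then an explicit minimization over one variable.

**Remark 1.** Both upper bounds remain true, with the same proofs, if the matrices $(y_i-\mu_i)(y_i-\mu_i)^T$ are replaced by independent PSD matrices of any rank whose average mean is at most $\Sigma$.

### 2.4 Important Remarks About Theorem 1 and Theorem 2

**How far (1) can be improved.** The term of order $d/(\epsilon'm)$ in (1) is necessary, and for large $d/m$ its coefficient can be reduced by exactly a factor of 4. The term $4/\epsilon'$ can be replaced by $1/(1-\epsilon')$. For example, when $d/m=\epsilon'=0.01$, the right-hand side of (1) is about $404$, and the optimal value is about $2.02$.

**The two regimes.** In the first case of (4), an extremal distribution puts all its variance on a fraction $p^*$ of the clients, which is larger than the fraction that can be deleted. In the second case $p^*=1$, and $\lambda^*$ is the usual spectral edge of $(1-\epsilon')m$ Gaussian vectors. Heavy tails then cost nothing in the threshold.

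**Failure probability.** For $\lambda\ge\|\Sigma\|$, choosing $p=\epsilon'\|\Sigma\|/\lambda$ gives $E(\lambda)\le2\epsilon'\log(2\lambda/\|\Sigma\|)$. So when $\lambda/\|\Sigma\|$ is bounded, the linear dependence of the exponent on $\epsilon'$ in Theorem 1 is optimal. The dependence in (1) is quadratic.

**Scope.** The lower bounds are asymptotic and concern subsets, as (1) does. They determine the strongest promise of this form that can be given to a filter. They do not cover fractional reweighting, and they are not lower bounds on the optimization error of arbitrary FL algorithms.

## 3 Online Spectral Deletion

Let $X_1,\dots,X_m$ be independent random PSD matrices. Suppose that their means $\Sigma_i:=\mathbb EX_i$ satisfy $\sum_i\Sigma_i\preceq\Sigma$. Algorithm 1 maintains a matrix $B_i$ of unused budget. It keeps a sample when the resulting increase in a potential is smaller than the cost of one deletion.

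> **Algorithm 1: Online Spectral Deletion**
>
> **Parameters:** $\alpha>0$ and $U\succ0$.
>
> **Initialize:** $B_0:=\alpha U$, $\mathcal S:=\emptyset$, and $W_i:=\alpha\sum_{j>i}\Sigma_j$ for $0\le i\le m$.
>
> **For** $i=1,\dots,m$:
> 1. Set $C_i:=B_{i-1}+\alpha\Sigma_i$.
> 2. If $X_i\prec C_i$, set $J_i:=\operatorname{tr}\big(W_i[(C_i-X_i)^{-1}-C_i^{-1}]\big)$. Otherwise set $J_i:=\infty$.
> 3. If $J_i<1$, add $i$ to $\mathcal S$ and set $B_i:=C_i-X_i$. Otherwise set $B_i:=C_i$.
>
> **Return** $\mathcal S$.

We use the algorithm only to prove that a good subset exists, so the server does not need to know the $\Sigma_i$.

**Theorem 3 (Online Spectral Deletion).** *Let $\xi_i:=\min\{1,J_i\}\in[0,1]$ and $p_i:=\mathbb E[\xi_i\mid X_1,\dots,X_{i-1}]$. With probability 1, the output of Algorithm 1 satisfies*
$$
\sum_{i\in\mathcal S}X_i\prec\alpha(\Sigma+U)
\qquad\text{and}\qquad
m-|\mathcal S|\le\operatorname{tr}(\Sigma U^{-1})+\sum_{i=1}^m(\xi_i-\alpha p_i).\tag{5}
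$$

Taking $\alpha=1$ gives $\mathbb E[m-|\mathcal S|]\le\operatorname{tr}(\Sigma U^{-1})$. The same trace appears in the matrix Markov inequality of [AW02], where it bounds a probability and is informative only when it is below 1.

The proof uses two deterministic claims, which are proved in Appendix A.

**Claim 1.** *Let $C\succ0$, $X\succeq0$, $W\succeq0$, and $R=C^{-1}$. Let $J=\operatorname{tr}(W[(C-X)^{-1}-R])$ if $X\prec C$, and $J=\infty$ otherwise. Then*
$$\min\{1,J\}\le\operatorname{tr}(RX)+\operatorname{tr}(WRXR).$$

**Claim 2.** *Let $B\succ0$, $M\succeq0$, and $R=(B+M)^{-1}$. Then $B^{-1}\succeq R+RMR$.*

*Proof of Theorem 3.* By induction, $B_i\succ0$ for every $i$. Since
$$B_m=\alpha U+\alpha\sum_i\Sigma_i-\sum_{i\in\mathcal S}X_i,$$
the first inequality in (5) follows.

Let $N_i$ be the number of deletions in the first $i$ steps. Put $\Phi_i:=\operatorname{tr}(W_iB_i^{-1})$ and $R_i:=C_i^{-1}$. If $i$ is kept, then $\Phi_i=\operatorname{tr}(W_iR_i)+J_i$. If it is deleted, then $\Phi_i=\operatorname{tr}(W_iR_i)$ and $N_i=N_{i-1}+1$. In both cases,
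$$
N_i+\Phi_i=N_{i-1}+\operatorname{tr}(W_iR_i)+\xi_i.\tag{6}
$$

The matrix $R_i$ is determined by $X_1,\dots,X_{i-1}$, and the bound in Claim 1 is linear in $X$. By independence,
$$
p_i\le\operatorname{tr}(R_i\Sigma_i)+\operatorname{tr}(W_iR_i\Sigma_iR_i).
$$
Claim 2 gives $B_{i-1}^{-1}\succeq R_i+\alpha R_i\Sigma_iR_i\succeq R_i$. Since $W_{i-1}=\alpha\Sigma_i+W_i$, we obtain
$$
\begin{aligned}
\Phi_{i-1}&=\alpha\operatorname{tr}(\Sigma_iB_{i-1}^{-1})+\operatorname{tr}(W_iB_{i-1}^{-1})\\
&\ge\alpha\operatorname{tr}(\Sigma_iR_i)+\operatorname{tr}(W_iR_i)+\alpha\operatorname{tr}(W_iR_i\Sigma_iR_i)\\
&\ge\operatorname{tr}(W_iR_i)+\alpha p_i .
\end{aligned}\tag{7}
$$
Combining (6) and (7) gives
$$N_i+\Phi_i\le N_{i-1}+\Phi_{i-1}+\xi_i-\alpha p_i.$$
Now sum over $i$, and use $N_0=0$, $\Phi_m=0$, and $\Phi_0\le\operatorname{tr}(\Sigma U^{-1})$. ∎

## 4 Proof of the Upper Bounds in Theorem 1 and Theorem 2

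Fix $\lambda>0$, $\theta>0$, and $0<u<1/\|\Sigma\|$. Run Algorithm 1 with
$$
X_i=\tfrac1m(y_i-\mu_i)(y_i-\mu_i)^T,\qquad U=u^{-1}I-\Sigma,\qquad\alpha=\lambda u .
$$
Then $\alpha(\Sigma+U)=\lambda I$ and $\operatorname{tr}(\Sigma U^{-1})=mD(u)$. Hence the output is $\lambda$-good unless the number of deletions $N:=m-|\mathcal S|$ exceeds $\epsilon'm$.

Since $\xi_i\in[0,1]$, convexity gives $\mathbb E[e^{\theta\xi_i}\mid X_1,\dots,X_{i-1}]\le1-p_i+p_ie^\theta$. By (5) and successive conditioning,
$$
\mathbb Ee^{\theta N}\le\exp\Big(\theta mD(u)+m\max_{p\in[0,1]}\big\{\log(1-p+pe^\theta)-\theta\lambda up\big\}\Big).
$$
Markov's inequality now yields
$$
P(\Sigma,m,\lambda)\le\exp\Big(-m\min_{p\in[0,1]}\Psi(p;\theta,u)\Big),\tag{8}
$$
where
$$
\Psi(p;\theta,u):=\theta\big(\epsilon'+\lambda pu-D(u)\big)-\log(1-p+pe^\theta).
$$

**First part of Theorem 2.** Substitute $\omega=\theta u$. The pair $(\theta,\omega)$ ranges over the convex set $\{0<\omega<\theta/\|\Sigma\|\}$, and
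$$
\Psi=\theta\epsilon'+\lambda p\omega-\theta D(\omega/\theta)-\log(1-p+pe^\theta).
$$
This function is continuous, and it is convex in $p$. It is concave in $(\theta,\omega)$, because $\theta D(\omega/\theta)$ is the perspective of a convex function and $\log(1-p+pe^\theta)$ is convex in $\theta$. Since $[0,1]$ is compact, Sion's minimax theorem gives
$$
\sup_{\theta,u}\min_{p\in[0,1]}\Psi
=\min_{p\in[0,1]}\sup_{\theta,u}\Psi
=\min_{p\in[0,1]}\mathrm{kl}_+\big(\epsilon'+Q(\lambda p),p\big).
$$
The value at $p=0$ is infinite, so the right-hand side is $E(\lambda)$. Optimizing (8) proves the bound.

**First part of Theorem 1.** The constraint in (3) has the form $0<u\le u_0$, where $D(u_0)=\epsilon'$. The objective diverges as $u\to0$, so a minimizer $u^*$ exists. Write $D^*=D(u^*)$ and $\beta=\epsilon'-D^*\in[0,\frac12]$. Then $\lambda^*u^*=1-\beta$.

In (8), choose
$$\lambda=(1+\delta)^2\lambda^*,\qquad u=\frac{u^*}{1+\delta},\qquad\theta=\delta.$$
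Then $\lambda u=(1+\delta)(1-\beta)$. Convexity gives $D(u)\le D^*/(1+\delta)$, so $\epsilon'-D(u)\ge\beta+\delta D^*/2$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to a centered Bernoulli variable gives
$$\log(1-p+pe^\delta)\le\delta p+\delta^2p(1-p).$$
Consequently, for every $p\in[0,1]$,
$$
\begin{aligned}
\frac{\Psi}{\delta}&\ge\beta+\frac{\delta D^*}2+(1+\delta)(1-\beta)p-p-\delta p(1-p)\\
&=\frac{\delta D^*}2+\beta(1-p)+\delta p(p-\beta)\\
&\overset{\text{(a)}}\ge\frac{\delta D^*}2+\delta\big[(p-\beta)^2+\beta(1-\beta)\big]
\ \overset{\text{(b)}}\ge\ \frac{\delta\epsilon'}2 .
\end{aligned}
$$
Step (a) uses $\beta(1-p)\ge\delta\beta(1-p)$. Step (b) uses $\beta\le\frac12$ and $D^*+\beta=\epsilon'$. Substituting into (8) proves the bound.

**Evaluating the threshold.** Take $1/u=\|\Sigma\|+\operatorname{tr}\Sigma/(\epsilon'm)$. Then
$$D(u)\le\frac{\operatorname{tr}\Sigma}{m(1/u-\|\Sigma\|)}=\epsilon',$$
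and hence $\lambda^*\le1/u$.

For $\Sigma=I$, the objective in (3) is $\frac{1-\epsilon'}u+\frac\gamma{1-u}$, and the constraint is $\frac u{1-u}\le\frac{\epsilon'}\gamma$. The unconstrained minimum is $(\sqrt{1-\epsilon'}+\sqrt\gamma)^2$, attained where $\frac u{1-u}=\sqrt{(1-\epsilon')/\gamma}$. This point is feasible exactly when $\gamma\le\epsilon'^2/(1-\epsilon')$. Otherwise the minimum is at $u_0=\epsilon'/(\epsilon'+\gamma)$, with value $1+\gamma/\epsilon'$. This proves (4).

## 5 Proof of the Lower Bounds in Theorem 1 and Theorem 2

The subset may be chosen after all samples have been seen, so there are exponentially many subsets to exclude. We show that a fixed subset of Gaussian vectors has an unusually small norm only with probability $e^{-\Omega(n^2)}$, which is small enough for a union bound. We may assume that $\Sigma$ is diagonal. Constants in this section may depend on all parameters except $n$.

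We use the Marchenko–Pastur theorem in the following form.

**Fact 1 ([MP67]; [SB95, Theorem 1.1]).** *Let $q>0$ and $\ell=\lceil qmn\rceil$. Let $Z$ be a $dn\times\ell$ matrix with independent $\mathcal N(0,\Sigma^{(n)})$ columns. As $n\to\infty$, the empirical eigenvalue distribution of $Z^TZ/\ell$ converges weakly, in probability, to a deterministic probability measure $\nu$ on $[0,\infty)$. For $\operatorname{Im}\zeta>0$, its transform $u(\zeta)=\int\frac{\nu(dt)}{\zeta-t}$ satisfies*
$$
\zeta=\frac1{u(\zeta)}+\frac1{qm}\sum_{j=1}^d\frac{s_j}{1-s_ju(\zeta)}.\tag{9}
$$

The following consequence is proved in Appendix B.

**Claim 3.** *If $x>0$ and $q>Q(x)$, then $\nu((x/q,\infty))>0$.*

**Lemma 1.** *Let $x>0$ and $Q(x)<q\le1$. Let $z_1,\dots,z_{mn}$ be independent $\mathcal N(0,\Sigma^{(n)})$ vectors. With probability tending to 1, for every $\mathcal T\subseteq[mn]$ with $|\mathcal T|\ge qmn$, the second largest eigenvalue of $\sum_{i\in\mathcal T}z_iz_i^T$ exceeds $xmn$.*

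*Proof.* Adding vectors cannot decrease an eigenvalue, so it suffices to consider sets of size $\ell=\lceil qmn\rceil$. Fix one. Write its vectors as the columns of $Z=(\Sigma^{(n)})^{1/2}G$, where $G$ has independent standard Gaussian entries. Let $\mathrm{sv}_j(Z)$ denote the singular values in decreasing order, and define
$$
f(G):=\Big(\sum_{j\ge2}\big(\mathrm{sv}_j(Z)-\sqrt{xmn}\big)_+^2\Big)^{1/2}.
$$
The conclusion fails for this set exactly when $f(G)=0$.

By Claim 3, there is $x'>x$ with $\nu((x'/q,\infty))>0$. By Fact 1, there is then $c_1>0$ such that, with probability tending to 1, at least $c_1n+1$ singular values of $Z$ exceed $\sqrt{x'\ell/q}\ge\sqrt{x'mn}$. On this event,
$$f(G)\ge\sqrt{c_1n}\,\big(\sqrt{x'}-\sqrt x\big)\sqrt{mn}=:c_2n.$$
So the median of $f(G)$ is at least $c_2n$ for large $n$.

Mirsky's inequality states that $\sum_j(\mathrm{sv}_j(Z)-\mathrm{sv}_j(Z'))^2\le\|Z-Z'\|_F^2$. It shows that $f$ is $\sqrt{\|\Sigma\|}$-Lipschitz in the Frobenius norm. Gaussian concentration about the median therefore gives
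$$
\Pr[f(G)=0]\le\exp\Big(-\frac{c_2^2n^2}{2\|\Sigma\|}\Big).
$$
A union bound over at most $2^{mn}$ sets completes the proof. ∎

**Lemma 2.** *Let $\lambda>0$, $p\in(0,1]$, and $Q(\lambda p)<q\le1$. For samples from $\mathcal G_{p,n}$,*
$$
\Pr[\mathcal B_n(\lambda)]\ge(1-o(1))\Pr\big[\mathrm{Bin}(mn,p)\ge(\epsilon'+q)mn\big].
$$

*Proof.* Write $y_i=\chi_iz_i/\sqrt p$. The event of Lemma 1, with $x=\lambda p$, is independent of the event $\sum_i\chi_i\ge(\epsilon'+q)mn$. Suppose that both occur.

Any $\mathcal S$ with $|\mathcal S|\ge(1-\epsilon')mn$ then contains at least $qmn$ indices with $\chi_i=1$. Hence the matrix $Y$ with columns $y_i$, $i\in\mathcal S$, satisfies $\mathrm{sv}_2(Y)^2>\lambda mn$. Centering the columns at $c$ is a perturbation of rank at most one, so $\mathrm{sv}_1(Y-c\mathbf 1^T)\ge\mathrm{sv}_2(Y)$. Thus $\mathcal B_n(\lambda)$ occurs. ∎

**Second part of Theorem 1.** Let $h(u)$ be the objective in (3), and set
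$$
p^*:=\epsilon'+u^*D'(u^*)-D(u^*)=\epsilon'+\frac1m\sum_j\Big(\frac{s_ju^*}{1-s_ju^*}\Big)^2>\epsilon'.
$$
For $\Sigma=I$, the values of $u^*$ found in Section 4 give the stated formula for $p^*$.

Differentiation gives $(u^*)^2h'(u^*)=p^*-1$. Since $u^*$ minimizes $h$ on $(0,u_0]$, we have $h'(u^*)\le0$, and so $p^*\le1$. There are two cases.

- If $u^*<u_0$, then $h'(u^*)=0$. Hence $p^*=1$ and $\lambda^*=D'(u^*)$.
- If $u^*=u_0$, then $\lambda^*=1/u^*$ and $p^*=u^*D'(u^*)$.

In both cases $\lambda^*p^*=D'(u^*)$. The supremum defining $Q(\lambda^*p^*)$ is therefore attained at $u^*$, and it equals $p^*-\epsilon'$.

Let $0<\lambda<\lambda^*$. Since $Q$ is convex and $Q(0)=0$,
$$Q(\lambda p^*)\le\frac{\lambda}{\lambda^*}(p^*-\epsilon')<p^*-\epsilon'.$$
Choose $q$ with $Q(\lambda p^*)<q<p^*-\epsilon'$. By the law of large numbers, the binomial probability in Lemma 2 tends to 1. This completes the proof of Theorem 1. ∎

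**Second part of Theorem 2.** Put $a(p):=\epsilon'+Q(\lambda p)$ and
$$\bar E:=\limsup_{n\to\infty}-\frac1{mn}\log P(\Sigma^{(n)},mn,\lambda).$$
We must show that $\bar E\le\mathrm{kl}_+(a(p),p)$ for every $p\in(0,1]$. There is nothing to prove if $a(p)>1$.

Suppose that $a(p)<1$, and choose $q$ with $Q(\lambda p)<q<1-\epsilon'$. By Cramér's theorem for Bernoulli variables,
$$
\Pr\big[\mathrm{Bin}(mn,p)\ge(\epsilon'+q)mn\big]=\exp\big(-mn\,\mathrm{kl}_+(\epsilon'+q,p)+o(n)\big).
$$
Lemma 2 gives $\bar E\le\mathrm{kl}_+(\epsilon'+q,p)$. Now let $q\downarrow Q(\lambda p)$.

Suppose finally that $a(p)=1$. Then $Q(\lambda p)>0$, so convexity and $Q(0)=0$ give $a(p')<1$ for all $0<p'<p$. Apply the previous case to $p'$ and let $p'\uparrow p$, using the continuity of $a$ and $\mathrm{kl}_+$.

Only the distributions $\mathcal G_{p,n}$ were used, so this completes the proof of Theorem 2. ∎

## 6 Robust Accumulated Gradient Estimation

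We now consider one communication round of the algorithm of [DD20a]. The server sends a point $x$ to $K$ clients. Client $r$ sets $x_r^0=x$ and runs
$$
x_r^{t+1}=x_r^t-\eta\big(\nabla F_r(x_r^t)+n_r^t\big),\qquad 0\le t<H,
$$
where $n_r^t$ is the mini-batch noise. Its accumulated gradient is $g_r:=(x-x_r^H)/\eta$. An adversary sees all the $g_r$ and replaces at most $\epsilon K$ of them by arbitrary vectors.

**Assumption 2 (Noise).** Clients sample independently of each other. Given the past, $n_r^t$ has mean zero, and its covariance has trace at most $\sigma^2/b$ and norm at most $\sigma_{\mathrm{op}}^2/b$.

**Assumption 3 (Losses).** The global loss $F$ has an $L$-Lipschitz gradient, and $\|\nabla F_r-\nabla F\|\le\kappa$ everywhere, for every $r$.

The assumptions of [DD20a] imply these with $\sigma_{\mathrm{op}}=\sigma$. For $\mathcal S\subseteq[K]$, let $g_{\mathcal S}$ be the mean of $\{g_r:r\in\mathcal S\}$, and let
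$$V(\mathcal S):=\lambda_{\max}\Big(\frac1{|\mathcal S|}\sum_{r\in\mathcal S}(g_r-g_{\mathcal S})(g_r-g_{\mathcal S})^T\Big).$$

**Theorem 4 (Concentration of Accumulated Gradients).** *Let $\rho:=\eta HL\le\frac12$, $\epsilon+\epsilon'\le\frac14$, and $\epsilon'K\ge2$.*

1. ***Upper bound:*** *Under Assumptions 2 and 3, with probability at least $1-2e^{-\epsilon'K/4}$, there is a set $\mathcal S$ of $\lceil(1-\epsilon-\epsilon')K\rceil$ uncorrupted clients with*
$$
V(\mathcal S)\le\sigma_0^2:=\frac Hb\Big(16\sigma_{\mathrm{op}}^2+\frac{32\sigma^2}{\epsilon'K}+64\rho^2\sigma^2\Big)+7H^2\kappa^2 .
$$
*For $\sigma_{\mathrm{op}}=\sigma$ and $\eta\le\frac1{8HL}$, this is at most $33H\sigma^2/b+7H^2\kappa^2$.*

2. ***Lower bound:*** *For even $K$, there is a strongly convex instance with $d=1$ and $\sigma_{\mathrm{op}}=\sigma$ such that, with probability at least $1-2e^{-K/288}$, every $\mathcal S$ with $|\mathcal S|\ge3K/4$ has $V(\mathcal S)=\Omega(H\sigma^2/b+H^2\kappa^2)$.*

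*Proof of the upper bound.* We separate the accumulated noise from the drift. Let $\bar x^0=x$ and $\bar x^{t+1}=\bar x^t-\eta\nabla F(\bar x^t)$. Put $\bar g=\sum_{t<H}\nabla F(\bar x^t)$ and $Z_r^t=\sum_{j<t}n_r^j$. Then
$$
g_r=\bar g+Z_r^H+e_r,\qquad e_r:=\sum_{t<H}\big(\nabla F_r(x_r^t)-\nabla F(\bar x^t)\big).
$$
Martingale differences are orthogonal, so $\operatorname{Cov}(Z_r^t)$ has trace at most $t\sigma^2/b$ and norm at most $t\sigma_{\mathrm{op}}^2/b$.

Let $\Delta_r=\sum_{t<H}\|x_r^t-\bar x^t\|$. Assumption 3 gives $\|e_r\|\le H\kappa+L\Delta_r$ and, for $t<H$,
$$\|x_r^t-\bar x^t\|\le\eta\|Z_r^t\|+\eta t\kappa+\eta L\Delta_r.$$
Summing over $t<H$ and using $\rho\le\frac12$, we get $\Delta_r\le2\eta\sum_{t<H}\|Z_r^t\|+\eta H^2\kappa$. Therefore
$$
\|e_r\|\le\tfrac32H\kappa+\rho w_r,\qquad\text{where } w_r:=\frac2H\sum_{t<H}\|Z_r^t\|.\tag{10}
$$
By the Cauchy–Schwarz inequality, $\mathbb Ew_r^2\le\frac4H\sum_{t<H}t\sigma^2/b\le2H\sigma^2/b$.

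Apply the upper bound of Theorem 1 twice, with $m=K$, $\delta=1$, and deletion fraction $\epsilon'/2$. The first application is to the vectors $Z_r^H$. The second, through Remark 1, is to the scalars $w_r^2$. (If either family vanishes almost surely, its bound below is trivial.) With probability at least $1-2e^{-\epsilon'K/4}$, the two good sets exist, and their intersection $\mathcal S_0$ has at least $(1-\epsilon')K$ elements and satisfies
$$
\Big\|\frac1K\sum_{r\in\mathcal S_0}Z_r^H(Z_r^H)^T\Big\|\le\frac{4H}b\Big(\sigma_{\mathrm{op}}^2+\frac{2\sigma^2}{\epsilon'K}\Big),
\qquad
\frac1K\sum_{r\in\mathcal S_0}w_r^2\le\frac{16H\sigma^2}b.\tag{11}
$$
The second bound uses $\epsilon'K\ge2$.

Let $\mathcal S$ consist of any $\lceil(1-\epsilon-\epsilon')K\rceil$ uncorrupted members of $\mathcal S_0$, so that $|\mathcal S|\ge3K/4$. The sample mean minimizes the sum of squared deviations. Hence, for every unit vector $v$, (10) gives
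$$
\begin{aligned}
\frac1{|\mathcal S|}\sum_{r\in\mathcal S}\langle g_r-g_{\mathcal S},v\rangle^2
&\le\frac1{|\mathcal S|}\sum_{r\in\mathcal S}\langle Z_r^H+e_r,v\rangle^2\\
&\le\frac4K\sum_{r\in\mathcal S_0}\big(\langle Z_r^H,v\rangle^2+\rho^2w_r^2\big)+\frac{27}4H^2\kappa^2 .
\end{aligned}
$$
By (11), this is at most $\sigma_0^2$. ∎

*Proof of the lower bound.* We may assume that $\sigma+\kappa>0$. Let $F(x)=Lx^2/2$ and $F_r(x)=F(x)\pm\kappa x$, with each sign used by half of the clients. Start at $x=0$, and let the $n_r^t$ be independent $\mathcal N(0,\sigma^2/b)$ variables. Then
$$g_r=\sum_{t<H}(1-\eta L)^{H-1-t}(\pm\kappa+n_r^t).$$
Each coefficient is at least $1-\rho\ge\frac12$. So $g_r\sim\mathcal N(\pm a,\tau^2)$, with $a\ge H\kappa/2$ and $\tau^2\ge H\sigma^2/(4b)$.

Let $w=\max\{a,\tau\}$. We have $\Pr[|g_r|\le w/4]\le\frac14$. Indeed, if $\tau\ge a$, this probability is at most $1/(2\sqrt{2\pi})$, and if $a>\tau$, it is at most $\Pr[\mathcal N(0,1)\le-3/4]<0.23$.

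By symmetry, the expected fraction of clients with $g_r>w/4$ is at least $3/8$, and the same holds for $g_r<-w/4$. By Hoeffding's inequality, both fractions are at least $1/3$ except with probability $2e^{-K/288}$. Every $\mathcal S$ with $|\mathcal S|\ge3K/4$ then contains at least $K/12$ clients of each kind, so
$$
V(\mathcal S)=\frac1{|\mathcal S|^2}\sum_{\substack{r,r'\in\mathcal S\\ r<r'}}(g_r-g_{r'})^2\ge\frac{w^2}{576}\ge\frac1{4608}\Big(\frac{H\sigma^2}b+H^2\kappa^2\Big).\qquad\blacksquare
$$

**Consequence for the filter.** Suppose that, among $K$ vectors, a subset $\mathcal S$ of size $(1-\tilde\epsilon)K$ has $V(\mathcal S)\le\sigma_0^2$, where $0<\tilde\epsilon\le\frac14$. Then the filter of [SCV18, Proposition 16], called RAGE in [DD20a], finds in polynomial time a vector $\hat g$ with $\|\hat g-g_{\mathcal S}\|=O(\sigma_0\sqrt{\tilde\epsilon})$. Under the assumptions of [DD20a], Theorem 4 therefore gives
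$$
\|\hat g-g_{\mathcal S}\|^2=O\Big((\epsilon+\epsilon')\Big(\frac{H\sigma^2}b+H^2\kappa^2\Big)\Big)
$$
with probability at least $1-2e^{-\epsilon'K/4}$. Compared with [DD20a, Theorem 3], the noise term is smaller by a factor of order $H(1+d/K)/\epsilon'$. Only the threshold given to the filter has to change.

## A Omitted Details from Section 3

*Proof of Claim 1.* Let $a=\operatorname{tr}(RX)$. Both traces on the right-hand side are nonnegative, so the claim holds if $a\ge1$.

Suppose that $a<1$. The eigenvalues of $A=R^{1/2}XR^{1/2}$ lie in $[0,a]$. Hence $X\prec C$ and $(I-A)^{-1}-I\preceq A/(1-a)$. Multiplying by $R^{1/2}$ on both sides gives
$$(C-X)^{-1}-R\preceq\frac{RXR}{1-a},$$
and so $(1-a)J\le\operatorname{tr}(WRXR)$. The minimum of two numbers is at most any convex combination of them. Thus
$$\min\{1,J\}\le a+(1-a)J\le\operatorname{tr}(RX)+\operatorname{tr}(WRXR).\qquad\blacksquare$$

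*Proof of Claim 2.* The resolvent identity gives both $B^{-1}=R+RMB^{-1}$ and $B^{-1}=R+B^{-1}MR$. Substituting the second into the first yields
$$B^{-1}=R+RMR+RMB^{-1}MR.$$
The last term is PSD. ∎

## B Omitted Details from Section 5

*Proof of Claim 3.* Suppose, to the contrary, that $\nu$ is supported on $[0,x/q]$. Then $u(\zeta)$ is continuous on $\mathbb C\setminus[0,x/q]$. On the real interval $(x/q,\infty)$, it is positive and strictly decreases to $0$.

Consider a real $\zeta>x/q$ with $u(\zeta)<1/\|\Sigma\|$. The right-hand side of (9) is continuous at this point, so (9) holds there as well. Multiplying it by $qu(\zeta)$ gives
$$
q\zeta\,u(\zeta)-D(u(\zeta))=q.\tag{12}
$$

We check that $u(\zeta)<1/\|\Sigma\|$ for every $\zeta>x/q$. Otherwise, $u(\zeta_0)=1/\|\Sigma\|$ for some $\zeta_0>x/q$. Then (12) holds for all $\zeta>\zeta_0$. As $\zeta\downarrow\zeta_0$, the term $D(u(\zeta))$ tends to infinity while the other terms stay bounded, which is impossible.

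So (12) holds for every $\zeta>x/q$, and it shows that $Q(q\zeta)\ge q$. Letting $\zeta\downarrow x/q$ gives $Q(x)\ge q$, which contradicts the hypothesis. ∎
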